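\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{H\arabic{Assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rme}{\mathrm{e}}
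\newcommand{\rmd}{\mathrm{d}}

\title{Optimal Stopping of Branching Diffusions\\ with Length Discounting:\\
A Short Proof of the Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kharroubi and Ocello state that the value of an optimal stopping problem for a
branching diffusion is the unique viscosity solution of a system of semilinear
obstacle problems. We show that this is false as printed, and we give a short
proof of a corrected statement with the same equation. The reward is discounted
by the total length of the stopped tree, and test functions may change sign. We
assume Lipschitz diffusion coefficients, bounded continuous data, and a condition
relating the discount rate to the offspring generating function at a level $C$
above the rewards. Uniqueness holds among solutions with values in $[0,C]$. Under
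the original assumptions, the condition holds for every positive discount rate
and every such $C$. The proof iterates a one-particle stopping problem. It also
gives an optimal stopping line and the dynamic programming principle.
\end{abstract}

\noindent\textbf{MSC Classification:} 60G40, 60J80, 35J60, 49L20, 49L25.

\noindent\textbf{Keywords:} Optimal stopping, branching diffusion, stopping line,
obstacle problem, viscosity solution, monotone iteration.

\section{Introduction}

Expected products over the particles of a branching diffusion solve semilinear
equations whose nonlinearity is the offspring generating function. This goes back
to \citet{Sk64} and \citet{INW68}, and was extended to controlled particles by
\citet{Nisio85} and \citet{Claisse18}. When each lineage may be stopped
separately, the natural strategies are stopping lines
\citep[see][]{Chauvin91}. An early stopping problem for branching Brownian motion
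appears in \citet{CGM96}.

\citet{KO24}, referred to below as KO, maximize a multiplicative reward over
stopping lines. Their main result has two parts: the value function is a
viscosity solution of an obstacle system indexed by the particle labels, and this
system satisfies a comparison principle. Their argument uses exponential moments
of the population size, a coupling of trees started at nearby points, a branching
property along stopping lines, the pasting of $\eps$-optimal lines, and a
doubling of variables with weights on the labels. We know of no other proof.

The result cannot be proved as printed. If all rewards equal $1/2$, the value
function of KO equals $1$, which does not solve their equation
(Example~\ref{ex:reward}). The equation charges the discount rate to every
particle for as long as it runs, so we discount by the total length of the
stopped tree. There is a second, smaller defect: KO admit only nonnegative test
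functions, and uniqueness can then fail if the rewards vanish somewhere
(Example~\ref{ex:test}). We use the usual test functions. With these two
corrections, Theorem~\ref{thm:main} proves both parts of the result, for the same
process, stopping lines and equation. Its hypotheses, \ref{H1} and \ref{H2}
below, are weaker than those of KO.

The proof rests on one operator $T$, which gives the value of stopping a single
particle when the values of its children are prescribed. This operator is
monotone, and convex along segments ending at a constant $C$. As a result its
iterates from $0$ and from $C$ converge geometrically to the same limit. Every
subsolution lies below the iterates from $C$, and every supersolution lies above
the iterates from $0$. Conditioning on one generation at a time identifies the
limit with the value function. None of the five tools listed above is needed, and
the dynamic programming principle comes out as a consequence. Beyond basic
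stochastic calculus, we quote two results, neither of which involves branching:
the Snell envelope theorem for one diffusion and the Crandall--Ishii lemma.

Each ingredient has a history. Decomposing at the first branching time is
classical \citep{Sk64,INW68}. Conditioning on generations is used for equations
without obstacle by \citet{HOTTW19} and \citet{AC20}. Iterated stopping problems
are used by \citet{Gugerli86} for piecewise deterministic processes and by
\citet{BX09} for jump diffusions. The convexity argument for geometric
convergence is that of \citet{HJ78} and \citet{Du90}. Our contribution is the
corrected statement and the combination of these ideas for stopping lines.

Sections~\ref{sec:model} and~\ref{sec:problem} set up the process and the
stopping problem. Section~\ref{sec:equation} states the theorem and compares it
with the statements of KO. The proof occupies Section~\ref{sec:one}, on a single
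particle, and Section~\ref{sec:proof}.

\section{Branching diffusion processes}\label{sec:model}

\paragraph{Notations.}
Let $\N=\{0,1,\dots\}$ and $\Ic=\{\varnothing\}\cup\bigcup_{n\ge1}\N^n$. The
children of a label $j\in\Ic$ are the concatenations $j\ell$, $\ell\in\N$. Empty
products equal $1$. We are given coefficients $b:\R^d\to\R^d$ and
$\sigma:\R^d\to\R^{d\times m}$, a death rate $\alpha(x)$, an offspring law
$(p_k(x))_{k\in\N}$, rewards $(g_i(x))_{i\in\Ic}$ and a discount rate $\gamma>0$.
We write
\[
 \Ac\phi=\tfrac12\mathrm{Tr}(\sigma\sigma^\top D^2\phi)+b^\top D\phi,
 \qquad c=\alpha+\gamma .
\]
The following assumptions are in force, except in the examples.

\begin{Assumption}\label{H1}
The functions $b$ and $\sigma$ are Lipschitz. The functions $\alpha$, $p_k$ and
$g_i$ are continuous. There are constants $\bar\alpha>0$ and $K_g\ge1$ with
$0\le\alpha\le\bar\alpha$ and $0\le g_i\le K_g$ for all $i$.
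\end{Assumption}

\begin{Assumption}\label{H2}
There is a constant $C>K_g$ such that $\sum_k p_k(x)C^k$ converges uniformly in
$x$ and
\[
 \sup_{x\in\R^d}\ \alpha(x)\Big(\sum_{k\ge0}p_k(x)C^{k-1}-1\Big)<\gamma .
\]
\end{Assumption}

If $\sup_x\sum_kp_k(x)r^k<\infty$ for some $r>K_g$, as for Poisson laws with
bounded mean, then \ref{H2} holds for large $\gamma$. If moreover $K_g=1$, it
holds for every $\gamma>0$, with $C$ close to $1$.

Since $c$ is bounded, \ref{H2} provides $\rho\in(0,1)$ such that
\begin{equation}\label{eq:rho}
 g_i\le\rho C\quad\text{for all }i,
 \qquad\qquad \alpha\sum_{k\ge0}p_kC^k\le\rho C\,c .
\end{equation}

\paragraph{Construction.}
Take independent $m$-dimensional Brownian motions $B^j$ and Poisson measures
$Q^j$ on $\R_+\times[0,\bar\alpha]$ with Lebesgue intensity, for $j\in\Ic$. Let
$\F^j$ be the usual augmentation of the filtration generated by the noises
$(B^k,Q^k)$ of $j$ and its ancestors.

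The population starts at time $0$ with one particle, of label $i$ and position
$x$. A particle $j$ born at time $s_j$ moves from its birthplace according to
\[
 \rmd X^j_t=b(X^j_t)\,\rmd t+\sigma(X^j_t)\,\rmd B^j_t,\qquad t\ge s_j .
\]
We define this path for all $t\ge s_j$, even after death. The death time
$S_j\in(s_j,\infty]$ is the first $t>s_j$ at which $Q^j$ has an atom $(t,z)$ with
$z<\alpha(X^j_t)$. Split $[0,\alpha(X^j_t))$ into consecutive intervals of
lengths $(\alpha p_k)(X^j_t)$, $k\in\N$. If $z$ lies in the interval of index
$k$, the children $j0,\dots,j(k-1)$ are born at time $S_j$ and position
$X^j_{S_j}$. For labels that are never born we set $s_j=S_j=\infty$. This is the
process of KO. We omit its dependence on $(i,x)$.

\section{The optimal stopping problem}\label{sec:problem}

\subsection{Stopping lines}

\begin{Definition}
A \emph{stopping line} is a family $\tau=(\tau_j)_{j\in\Ic}$ in which $\tau_j$ is
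an $\F^j$-stopping time with values in $[s_j,\infty]$. The \emph{stopped tree}
$\Tc_\tau$ consists of the initial particle and, recursively, of the children
born to particles $j\in\Tc_\tau$ with $S_j\le\tau_j$. Its set of stopped
particles and its length are
\[
 L_\tau=\{j\in\Tc_\tau:\tau_j<S_j\},\qquad
 \Lambda_\tau=\sum_{j\in\Tc_\tau}(\tau_j\wedge S_j-s_j).
\]
\end{Definition}

KO also require that $\tau_j<S_j$ occur at most once along each lineage. This is
only a normalization. Whether $j\in\Tc_\tau$ is known at time $s_j$, so we may
replace $\tau_j$ by $S_j$ when $j\notin\Tc_\tau$, and this changes none of
$\Tc_\tau$, $L_\tau$, $\Lambda_\tau$.

\subsection{Reward and value function}

For the initial condition $(i,x)$, set
\begin{equation}\label{eq:value}
 J_i(x,\tau)=\E\Big[\rme^{-\gamma\Lambda_\tau}
     \prod_{j\in L_\tau}g_j(X^j_{\tau_j})\Big],
 \qquad v_i(x)=\sup_\tau J_i(x,\tau).
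\end{equation}
Here and below, such a discounted product is $0$ when the stopped tree has
infinite length or infinitely many particles. (The second case is almost surely
contained in the first, since the population does not explode. We do not use
this.)

\section{Dynamic programming equation}\label{sec:equation}

\subsection{Viscosity solutions and main theorem}

Let $\Uc$ be the set of families $u=(u_i)_{i\in\Ic}$ of continuous functions
$\R^d\to[0,C]$, ordered pointwise. Constants are regarded as constant families.
For $u\in\Uc$, put
\[
 F_i(u)=\alpha\sum_{k\ge0}p_k\prod_{\ell=0}^{k-1}u_{i\ell}.
\]
By \ref{H2}, this is a bounded continuous function on $\R^d$. The equation of KO
is
\begin{equation}\label{eq:system}
 \min\big\{c\,u_i-\Ac u_i-F_i(u)\,;\ u_i-g_i\big\}=0
 \quad\text{on }\R^d,\qquad i\in\Ic .
\end{equation}
Each component is a scalar obstacle problem of the form
\begin{equation}\label{eq:scalar}
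 \min\{c\,w-\Ac w-f\,;\ w-g\}=0 .
\end{equation}

\begin{Definition}\label{def:visc}
A continuous function $w$ is a \emph{viscosity subsolution} (resp.\
\emph{supersolution}) of \eqref{eq:scalar} if
$\min\{cw-\Ac\phi-f\,;\,w-g\}(x)\le0$ (resp.\ $\ge0$) whenever $\phi\in C^2$ and
$w-\phi$ has a local maximum (resp.\ minimum) at $x$. A family $u\in\Uc$ is a
subsolution (resp.\ supersolution) of \eqref{eq:system} if each $u_i$ is one of
\eqref{eq:scalar} with $f=F_i(u)$ and $g=g_i$. A \emph{solution} is both.
\end{Definition}

\begin{Theorem}\label{thm:main}
Let \ref{H1} and \ref{H2} hold, and let $v$ be given by \eqref{eq:value}.
\begin{enumerate}
\item[(i)] Each $v_i$ is continuous, $0\le v\le K_g$, and $v$ is a viscosity
solution of \eqref{eq:system}.
\item[(ii)] If $\underline u\in\Uc$ is a subsolution and $\overline u\in\Uc$ is a
supersolution of \eqref{eq:system}, then $\underline u\le v\le\overline u$. In
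particular, $v$ is the only viscosity solution in $\Uc$.
\item[(iii)] The line
$\tau^*_j=\inf\{t\ge s_j:v_j(X^j_t)=g_j(X^j_t)\}$ is optimal. For every stopping
line $\theta$, with $\theta\wedge\tau=(\theta_j\wedge\tau_j)_j$,
\begin{equation}\label{eq:DPP}
 v_i(x)=\sup_\tau\E\Big[\rme^{-\gamma\Lambda_{\theta\wedge\tau}}
 \prod_{j\in L_{\theta\wedge\tau}}
 \Big(v_j(X^j_{\theta_j})\ind_{\{\theta_j\le\tau_j\}}
     +g_j(X^j_{\tau_j})\ind_{\{\tau_j<\theta_j\}}\Big)\Big].
\end{equation}
\end{enumerate}
\end{Theorem}

The proof is given in Sections~\ref{sec:one} and~\ref{sec:proof}. It does not
depend on the rest of this section.

\subsection{Relation to the original statements}

We refer to the version of KO dated December 31, 2024. The viscosity property is
in its Section~5.2, and comparison and uniqueness are in its Section~5.3. The
printed comparison theorem interchanges the words subsolution and supersolution.
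We read it in the order used in its proof.

\paragraph{The assumptions.}
Assumptions A1, A3 and A4 of KO imply \ref{H1}. Their Assumption A2 requires
\[
 \bar M:=\sup_{\ell\ge0}\ 2^\ell\sup_x\sum_kk^\ell p_k(x)<\infty .
\]
Since $\sum_kk^\ell p_k\ge1-p_0$ for $\ell\ge1$, this forces $p_0\equiv1$. Then
\ref{H2} holds for all $\gamma>0$ and all $C>K_g$. Under A1--A4,
Theorem~\ref{thm:main} therefore covers every discount rate and all bounded
nonnegative continuous sub- and supersolutions.

KO evidently intend to allow genuine branching, and \ref{H2} also covers the
conditions that their comparison proof works with. For a bound $C_1>1$ on the
solutions and rewards, these are
\[
 \sum_kp_kC_1^{2k}\le\bar MC_1,\qquad
 \gamma>\bar\alpha\Big(\bar M\frac{C_1}{C_1-1}-1\Big).
\]
Suppose that they hold for some constant $\bar M\ge1$, and take $K_g=C_1$ and
$C\in(C_1,C_1^2)$. Then $\sum_kp_kC^k$ converges uniformly and
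$\alpha(\sum_kp_kC^{k-1}-1)\le\bar\alpha(\bar M-1)<\gamma$, which is \ref{H2}.
With genuine branching, some condition of this kind is necessary.

\begin{Example}
Take $b=\sigma=0$, $\alpha=1$, $p_2=1$ and $g_i\equiv K_g$. Then \ref{H2} reads
$K_g<C<1+\gamma$. If $K_g<1+\gamma$, the constants $K_g$ and $1+\gamma$ both
solve \eqref{eq:system}, so uniqueness fails for $C=1+\gamma$. If
$K_g>1+\gamma$, stopping generation $n$ at birth earns $y_n$, where $y_0=K_g$ and
$y_{n+1}=y_n^2/(1+\gamma)$. Hence $v\equiv\infty$.
\end{Example}

\paragraph{The reward.}
In place of \eqref{eq:value}, KO maximize
$\E\big[\prod_{j\in L_\tau}\rme^{-\gamma\tau_j}g_j(X^j_{\tau_j})\big]$.

\begin{Example}\label{ex:reward}
Take $g_i\equiv1/2$, any $\gamma>0$ and any coefficients, for instance
coefficients satisfying A1--A4. Every product above is at most $1$. The line
$\tau_j=S_j$ stops no particle and earns $1$. The value function of KO is thus
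identically $1$. At this constant, the left side of \eqref{eq:system} equals
$\min\{\gamma\,;1/2\}>0$. The subsolution property fails, in their sense as in
ours, for the test functions equal to $1$.
\end{Example}

If the equation is kept, the corrected value function is forced. By
Theorem~\ref{thm:main}(ii), any reward whose value solves \eqref{eq:system} in
$\Uc$ has the same value as \eqref{eq:value}.

\paragraph{The test functions.}
KO test at $(i,x)$ with families $(\varphi_j)_{j\in\Ic}$ of \emph{nonnegative}
$C^2$ functions, subject to a growth bound that all uniformly bounded families
satisfy. They require $\varphi_i(x)=u_i(x)$, with $\varphi\ge u$ everywhere for
subsolutions and $\varphi\le u$ everywhere for supersolutions. Their inequality
has $F_i(\varphi)$ in place of $F_i(u)$. The sign restriction on $\varphi_i$ is
the only real difference from Definition~\ref{def:visc}.

\begin{Lemma}\label{lem:defs}
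For $u\in\Uc$, the two notions of subsolution agree, and every supersolution in
our sense is one in the sense of KO. The converse holds if $g_i+\alpha p_0>0$
everywhere for all $i$. It holds without this condition if the touching component
$\varphi_i$ is allowed to be negative.
\end{Lemma}

\begin{proof}
Our inequalities imply theirs because $F_i$ is monotone on nonnegative families
and does not involve the component $i$. Conversely, let $\phi$ be a test function
for $u_i$ at $x$, with $\phi(x)=u_i(x)$. For subsolutions put $a=C$ and
$r_j=(u_j(x)+\eps)\wedge C$. For supersolutions put $a=0$ and
$r_j=(u_j(x)-\eps)^+$. Take smooth cutoffs $0\le\chi_j\le1$, equal to $1$ near
$x$, and set
\[
 \varphi_i=\chi_i\phi+(1-\chi_i)a,\qquad
 \varphi_j=\chi_jr_j+(1-\chi_j)a\quad(j\ne i).
\]
If each support is small enough, $\varphi$ lies on the required side of $u$. As
$\eps\to0$, we have $F_i(\varphi)(x)\to F_i(u)(x)$ by dominated convergence, and
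their inequality gives ours. The family can be taken nonnegative, except possibly
for a supersolution with $u_i(x)=0$. In that case, testing with the zero family
gives $g_i(x)=(\alpha p_0)(x)=0$.
\end{proof}

Thus Theorem~\ref{thm:main}(i) always holds with the definition of KO, and so
does (ii) when, for example, the rewards are strictly positive. In general the
sign restriction has to be removed.

\begin{Example}\label{ex:test}
Take $d=m=1$, $b=0$, $\sigma=1$, $\alpha=0$, $p_0=1$, any $\gamma>0$, and
$g_i(x)=g(x)=x^+\wedge1$. Then A1--A4 hold. The family $u_i=g$ equals the
obstacle, so it is a subsolution. Let $0\le\varphi_i\le g$ touch $g$ at $x$. If
$x\le0$, then $\varphi_i''(x)=0$, because $\varphi_i$ vanishes on $(-\infty,0]$.
If $x>0$, then $\varphi_i''(x)\le0$, because $g$ is concave on $(0,\infty)$. So
$u$ is a solution in the sense of KO. The function $v$ is a different one: it is
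positive everywhere, since Brownian motion reaches $1$.
\end{Example}

\section{The one-particle problem}\label{sec:one}

\subsection{The scalar obstacle problem}

This subsection is classical. We include the proofs because our data are merely
continuous and $\gamma$ may be small. Let $f,g\ge0$ be bounded and continuous,
and let $X$ be the diffusion with coefficients $b,\sigma$ started at $x$. Put
\[
 \beta_t=\rme^{-\int_0^tc(X_s)\rmd s},\qquad
 Y_t=\int_0^t\beta_sf(X_s)\,\rmd s+\beta_tg(X_t),\qquad
 W(x)=\sup_\eta\E[Y_\eta].
\]
The supremum is over $[0,\infty]$-valued stopping times of the Brownian
filtration, and terms containing $\beta_\infty$ are $0$. We write $W[f,g]$ to
show the data. As $\beta_t\le\rme^{-\gamma t}$, the process $Y$ is bounded and
continuous on $[0,\infty]$. The two results that we quote are the following.

\medskip\noindent\emph{Snell envelope theorem}
(\citealp{ELM92}; \citealp[Appendix~D]{KS98}; \citealp[Section~2]{PS06}).
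The process
\[
 N_t=\int_0^t\beta_sf(X_s)\,\rmd s+\beta_tW(X_t)
\]
is a supermartingale. Stopped at $\eta^*=\inf\{t\ge0:W(X_t)=g(X_t)\}$, it is a
martingale.

\medskip\noindent\emph{Crandall--Ishii lemma} \citep[Theorem~3.2]{CIL92}.
Let $w_1,w_2$ be continuous, and let $(x,y)$ maximize
$w_1(x)-w_2(y)-\frac n2|x-y|^2$. Put $q=n(x-y)$. There are symmetric matrices
$P_1,P_2$ such that $(q,P_1)$ lies in the closed second-order superjet of $w_1$
at $x$, $(q,P_2)$ lies in the closed second-order subjet of $w_2$ at $y$, and
$a_1^\top P_1a_1-a_2^\top P_2a_2\le3n|a_1-a_2|^2$ for all $a_1,a_2\in\R^d$.

\begin{Lemma}\label{lem:scalar}
The function $W$ is a bounded continuous viscosity solution of
\eqref{eq:scalar}. It lies above every bounded subsolution and below every
bounded supersolution.
\end{Lemma}

\begin{proof}
\textbf{Step 1: continuity.}
As $x'\to x$, the diffusion from $x'$ converges to the one from $x$ in
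probability, uniformly on bounded time intervals. Since the data are bounded and
continuous and $\beta_t\le\rme^{-\gamma t}$, we get
$|W(x')-W(x)|\le\E\sup_t|Y^{x'}_t-Y^x_t|\to0$.

\textbf{Step 2: viscosity property.}
Taking $\eta=0$ gives $W\ge g$. Let $W-\phi$ have a local minimum at $x$, with
$\phi(x)=W(x)$. Let $\eta_h$ be the minimum of $h>0$ and the exit time from a
small ball around $x$. From $\E[N_{\eta_h}]\le W(x)$ and It\^o's formula,
\[
 \E\int_0^{\eta_h}\beta_s\,(c\phi-\Ac\phi-f)(X_s)\,\rmd s\ge0 .
\]
Dividing by $h$ and letting $h\to0$ gives the supersolution inequality. At a
local maximum with $W(x)>g(x)$, choose the ball inside $\{W>g\}$. Then
$\eta_h\le\eta^*$, so $\E[N_{\eta_h}]=W(x)$, and the same computation gives the
opposite inequality.

\textbf{Step 3: comparison.}
Let $\underline w$ be a bounded subsolution and $\overline w$ a bounded
supersolution, and suppose that $(\underline w-\overline w)(z)=2\delta>0$. Put
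$\psi(x)=\log(1+|x|^2)$. Then $\Ac\psi$ is bounded, since $b$ and $\sigma$ grow
at most linearly. Fix $\eps>0$ with $\eps\psi(z)\le\delta$ and
$\eps\sup|\Ac\psi|<\gamma\delta$. The function
\[
 \underline w(x)-\eps\psi(x)-\overline w(y)-\tfrac n2|x-y|^2
\]
attains its maximum $\mu_n\ge\delta$ at a point $(x_n,y_n)$, which stays bounded
as $n\to\infty$. The maxima decrease with $n$, so they converge, and
$\frac n4|x_n-y_n|^2\le\mu_{n/2}-\mu_n\to0$. Along a subsequence, $x_n$ and $y_n$
have a common limit.

Apply the Crandall--Ishii lemma to $\underline w-\eps\psi$ and $\overline w$. The
viscosity inequalities extend to closed jets by continuity. For large $n$ we have
$\underline w(x_n)\ge\overline w(y_n)+\delta\ge g(y_n)+\delta>g(x_n)$, so the
differential inequality holds at $x_n$ as well as at $y_n$. Subtract the two, and
apply the matrix bound to the columns of $\sigma(x_n)$ and $\sigma(y_n)$. As $b$
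and $\sigma$ are Lipschitz, this gives
\[
 c(x_n)\underline w(x_n)-c(y_n)\overline w(y_n)
 \le f(x_n)-f(y_n)+\eps\Ac\psi(x_n)+O(n|x_n-y_n|^2).
\]
In the limit $\gamma\delta\le\eps\sup|\Ac\psi|$, a contradiction. So
$\underline w\le\overline w$, and by Step~2 we may take $W$ for either function.
\end{proof}

\subsection{One particle and its children}

For $h\in\Uc$, define
\[
 (Th)_j=W[F_j(h),g_j],\qquad j\in\Ic .
\]
Consider a single particle of label $j$, driven by a pair $(B,Q)$ as in
Section~\ref{sec:model}. Let $(\Kc_t)$ be a filtration satisfying the usual
conditions, to which $(B,Q)$ is adapted, and such that the increments of $(B,Q)$
after $t$ are independent of $\Kc_t$. The particle is born at time $0$ at a
$\Kc_0$-measurable position. Denote its path by $X$, its lifetime by $\zeta$ and
its number of children by $\kappa$.

\begin{Lemma}\label{lem:particle}
Let $h\in\Uc$ and
\[
 M_t=\rme^{-\gamma t}(Th)_j(X_t)\,\ind_{\{t<\zeta\}}
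   +\rme^{-\gamma\zeta}\prod_{\ell<\kappa}h_{j\ell}(X_\zeta)\,
    \ind_{\{\zeta\le t\}},\qquad M_\infty=\lim_{t\to\infty}M_t .
\]
Then $\E[M_\eta\mid\Kc_0]\le(Th)_j(X_0)$ for every $(\Kc_t)$-stopping time
$\eta\le\infty$. Equality holds if
$\eta\le\eta^*=\inf\{t\ge0:(Th)_j(X_t)=g_j(X_t)\}$.
\end{Lemma}

\begin{proof}
Given $\Kc_0$ and the whole path $X$, the event $\{\zeta\in\rmd t,\ \kappa=k\}$
has probability $(\alpha p_k)(X_t)\,\rme^{-\int_0^t\alpha(X_s)\rmd s}\,\rmd t$.
Hence, for any time $\eta$ that is a function of $X$,
\[
 \E[M_\eta\mid\Kc_0,X]=N_\eta ,
\]
where $N$ is built from $f=F_j(h)$ and $g=g_j$. The Snell envelope theorem now
gives $\E[M_t\mid\Kc_0]\le M_0$ for all $t$, and
$\E[M_{\eta^*}\mid\Kc_0]=M_0$.

On $\{s<\zeta\}$ the particle starts afresh from $X_s$, so the first of these
relations gives $\E[M_{s+t}\mid\Kc_s]\le M_s$ there. On $\{\zeta\le s\}$ we have
$M_{s+t}=M_s$. Thus $M$ is a nonnegative right-continuous supermartingale, and
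optional sampling gives the inequality. If $\eta\le\eta^*$, it also gives
$\E[M_\eta\mid\Kc_0]\ge\E[M_{\eta^*}\mid\Kc_0]=M_0$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Existence and comparison}

\begin{Proposition}\label{prop:fixed}
The operator $T$ has a fixed point $u\in\Uc$, which is a viscosity solution of
\eqref{eq:system}. Every subsolution in $\Uc$ lies below $u$, and every
supersolution in $\Uc$ lies above $u$.
\end{Proposition}

\begin{proof}
The operator $T$ is monotone. By \eqref{eq:rho} and the identity
$\int_0^\eta\beta_sc(X_s)\,\rmd s+\beta_\eta=1$, we have $TC\le\rho C$. Together
with Lemma~\ref{lem:scalar}, this shows that $T$ maps $\Uc$ into $\Uc$.

For $h\in\Uc$, each product $\prod_{\ell<k}(h_{i\ell}+t(C-h_{i\ell}))$ is a
polynomial in $t$ with nonnegative coefficients, so it is convex on $[0,1]$.
Positive sums, integrals and suprema preserve convexity. Hence, for $t\in[0,1]$,
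\[
 T\big((1-t)h+tC\big)\le(1-t)\,Th+t\,TC\le(1-\rho t)\,Th+\rho t\,C .
\]
By induction, using this with $h=T^n0$ and $t=\rho^n$,
\[
 T^n0\le T^nC\le(1-\rho^n)\,T^n0+\rho^nC .
\]
The increasing sequence $T^n0$ and the decreasing sequence $T^nC$ therefore
converge uniformly to a common limit $u\in\Uc$. Applying $T$ to
$T^n0\le u\le T^nC$ and letting $n\to\infty$ gives $Tu=u$. By
Lemma~\ref{lem:scalar}, $u$ solves \eqref{eq:system}.

If $\underline u\in\Uc$ is a subsolution, Lemma~\ref{lem:scalar} with
$f=F_i(\underline u)$ gives $\underline u\le T\underline u$. Therefore
$\underline u\le T^n\underline u\le T^nC\to u$. In the same way, a supersolution
satisfies $\overline u\ge T^n\overline u\ge T^n0\to u$.
\end{proof}

\subsection{Optional sampling along stopping lines}

Let $u$ be this fixed point, and put
$\tau^u_j=\inf\{t\ge s_j:u_j(X^j_t)=g_j(X^j_t)\}$.

\begin{Proposition}\label{prop:sampling}
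For every initial condition $(i,x)$ and every stopping line $\tau$, the variable
$\Gamma_\tau=\rme^{-\gamma\Lambda_\tau}\prod_{j\in L_\tau}u_j(X^j_{\tau_j})$
satisfies $\E[\Gamma_\tau]\le u_i(x)$. Equality holds if $\tau_j\le\tau^u_j$ for
all $j$.
\end{Proposition}

\begin{proof}
Let $\Tc_n$ be the $n$-th generation of $\Tc_\tau$. It is finite, and
$\Tc_0=\{i\}$. Give $j\in\Tc_\tau$ the weight
\[
 \pi_j=\begin{cases}
 \rme^{-\gamma(\tau_j-s_j)}\,u_j(X^j_{\tau_j})&\text{if }\tau_j<S_j,\\
 \rme^{-\gamma(S_j-s_j)}&\text{otherwise.}
 \end{cases}
\]
For $h\in\Uc$, set
\[
 R_n(h)=\Big(\prod_{r<n}\ \prod_{j\in\Tc_r}\pi_j\Big)
        \prod_{j\in\Tc_n}h_j(X^j_{s_j}).
\]

\textbf{Step 1: one generation.}
We claim that
\begin{equation}\label{eq:step}
 \E[R_{n+1}(h)]\le\E[R_n(Th)]\qquad\text{for }h\in\Uc\text{ with }h\ge u,
\end{equation}
with equality if $h=u$ and $\tau\le\tau^u$.

Let $\Gc_n$ be the completed $\sigma$-algebra generated by the \emph{entire}
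noises $(B^k,Q^k)$ of all labels shorter than those of generation $n$. The set
$\Tc_n$, the birth times and birthplaces of its members, and the weights of
earlier generations are $\Gc_n$-measurable. We pass from $R_n(h)$ to $R_{n+1}(h)$
by replacing each factor $h_j(X^j_{s_j})$, $j\in\Tc_n$, with
\[
 \Xi_j=\pi_j\prod_{\ell\,:\,j\ell\in\Tc_{n+1}}h_{j\ell}(X^j_{S_j}).
\]
Since $\tau_j$ is an $\F^j$-stopping time, $\Xi_j$ depends only on $\Gc_n$ and
$(B^j,Q^j)$. These factors are thus independent given $\Gc_n$.

On $\{j\in\Tc_n\}$, apply Lemma~\ref{lem:particle} to the particle $j$, with time
counted from $s_j$. Take for $(\Kc_t)$ the augmented filtration generated by
$\Gc_n$ and by $(B^j,Q^j)$ up to time $s_j+t$. This is allowed because $s_j$ is
$\Gc_n$-measurable and $(B^j,Q^j)$ is independent of $\Gc_n$. The time
$\tau_j-s_j$ is a $(\Kc_t)$-stopping time. As $u=Tu\le Th$, we have
$\Xi_j\le M_{\tau_j-s_j}$, and so
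\[
 \E[\Xi_j\mid\Gc_n]\le(Th)_j(X^j_{s_j}).
\]
Both inequalities are equalities if $h=u$ and $\tau\le\tau^u$. Multiplying over
$j\in\Tc_n$ proves the claim.

\textbf{Step 2: passage to the limit.}
With $h=u$, \eqref{eq:step} gives $\E[R_n(u)]\le u_i(x)$ for all $n$, with
equality if $\tau\le\tau^u$. It remains to show that
$\E[R_n(u)]\to\E[\Gamma_\tau]$.

Since $TC\le\rho C$, we have $R_n(TC)\le\rho R_n(C)+(1-\rho)R_n(0)$, as one sees
by considering $\Tc_n=\emptyset$ and $\Tc_n\ne\emptyset$ separately. With $h=C$,
\eqref{eq:step} then shows that all the $\E[R_n(C)]$ are finite and that
\[
 (1-\rho)\,\E[R_n(C)-R_n(0)]\le\E[R_n(C)]-\E[R_{n+1}(C)] .
\]
The right sides have sum at most $C$, so $\E[R_n(C)-R_n(0)]\to0$. Finally,
$R_n(0)\le R_n(u)\le R_n(C)$, and
$R_n(0)=\Gamma_\tau\ind_{\{\Tc_n=\emptyset\}}$ increases to $\Gamma_\tau$.
Monotone convergence concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

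Since $g_j\le u_j$, Proposition~\ref{prop:sampling} gives
$J_i(x,\tau)\le\E[\Gamma_\tau]\le u_i(x)$ for every $\tau$. For $\tau=\tau^u$
both inequalities are equalities, because $u_j=g_j$ at the stopped positions by
continuity. Hence $v=u$, and $\tau^*=\tau^u$ is optimal.

Parts (i) and (ii) now follow from Proposition~\ref{prop:fixed}, apart from the
bound $v\le K_g$. For this, note that the convex function
$r\mapsto\alpha\sum_kp_kr^k-cr$ is negative at $1$ and at $C$, hence at $K_g$.
The constant $K_g$ is thus a supersolution, and (ii) applies.

For any $\tau$, the expectation in \eqref{eq:DPP} is at most
$\E[\Gamma_{\theta\wedge\tau}]\le v_i(x)$. For $\tau=\tau^*$ it equals
$\E[\Gamma_{\theta\wedge\tau^*}]$, which is $v_i(x)$ because
$\theta\wedge\tau^*\le\tau^*$. This proves (iii). \qed

\end{document}
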